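# A Short Proof of the Sandwich Guarantees for Targeted Activation, with a Corrected Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Targeted activation probability maximization asks for $k$ intermediate users who make a start user most likely to influence a target user. Zhang, Guo, Yang and Wu stated data-dependent approximation guarantees for it under the Targeted Linear Threshold (TLT) and Targeted Independent Cascade (TIC) models, with algorithms that require the budget to cover a most probable path to the target. In that setting, we give one short, self-contained proof for both models. It consists of a counting argument and a single product of random variables. We obtain the stated ratios when the algorithms use exact function values, and also when they use samples with a stopping threshold of at least $4\varepsilon^{-2}\ln(3\binom nk/\delta)$. Under the TLT model, the factor $1-1/e-\varepsilon$ improves to $1-\varepsilon$. The published threshold is independent of $k$, and we prove that the sampled guarantees are false with it. For these algorithms, the threshold must grow at least linearly in $k$ in the worst case.**

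***Index Terms*—Online social networks, targeted activation probability, sandwich approximation, stopping rule.**

## I. Introduction

Online social networks let a message reach people whom its author has never met. The Influence Maximization (IM) problem [2] asks how to reach as many of them as possible. Often, however, only one recipient matters. A user may want a proposal to reach a particular decision maker, and may be able to enlist only $k$ people to relay it. Zhang *et al.* [1] formalized this as the Targeted Activation Probability Maximization (TAPM) problem.

The objective of TAPM is not submodular. The algorithms of [1] therefore fix the intermediate nodes $A$ of a most probable path, extend $A$ greedily with respect to a lower bound, and return the best of a few candidates. The main results of [1], Theorems 4 and 5, give their data-dependent approximation ratios. The proofs combine unbiased estimators, submodularity of two lower bounds, the greedy theorem of Nemhauser *et al.* [3], and the stopping rule theorem of Dagum *et al.* [4].

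Our proof differs in that it never shows any estimate to be accurate. We count samples to show that the output performs well against a fixed competitor. We then show that a poor set is unlikely to do so.

One correction is unavoidable. The pseudocode of [1] is written with exact function values, while its text replaces them by estimates. The estimates are controlled for one fixed set, but are applied to a set chosen from the same samples. We treat both readings, always assuming $|A|\le k$ as the algorithms require. Our contributions are as follows.

1) We prove both theorems from three short lemmas shared by the two models. With exact values they hold as published. With samples they hold once the stopping threshold satisfies (2) below. The algorithms are otherwise unchanged.
2) We observe that the TLT lower bound is additive, so the greedy step loses nothing in that model.
3) We show that, with samples and the published threshold, both theorems fail for all $\varepsilon\in(0,1-1/e)$ and $\delta\in(0,1)$.

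The hardness results of [1] are neither used nor reproved. Section II reviews earlier work, and Section III defines the models. Section IV proves the guarantees. Section V gives the counterexample and the sampling cost, and Section VI concludes. Table I collects the notation.

**TABLE I. Notation**

| Variable | Description |
|---|---|
| $N(s)$ | the start node and its out-neighbors |
| $f,\ h$ | the objectives under the TLT and TIC models |
| $A,\ p$ | the intermediate nodes and probability of a most probable path |
| $C(I)$ | the event that $I$ connects $N(s)$ to $t$ |
| $D(I)$ | the event that $A$ and at most one more node of $I$ do so |
| $\mu,\ \Upsilon$ | the measure used by the algorithm and its stopping threshold |

## II. Related Work

### A. Influence Maximization

Kempe *et al.* [2] described diffusion by random subgraphs, and Lemma 1 is their argument. The TIC half of Lemma 2 is the classical greedy argument [3], specialized to coverage.

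Borgs *et al.* [5] and Tang *et al.* [6] run greedy on sampled sets. The standard analysis combines Chernoff bounds with a union bound over all solutions, as in the recent work [7]. We borrow that union bound. Nguyen *et al.* [8] stop sampling when a coverage count reaches a threshold containing $\ln\binom nk$, which is the closest precedent we know for (2). Martingales were used for IM in [9], and Chen [10] showed that a random sample size needs care there. The product in Lemma 3 is a test supermartingale in the tradition of Ville [11], [12]. That device is classical; we use it to compare two sets directly.

### B. Non-submodular Influence Maximization

The sandwich strategy is due to Lu *et al.* [13]. Recently, X. Chen [14] found a different error in sandwich guarantees for influence minimization, concerning the final choice among candidates. Our proof includes that final choice.

### C. Targeted Influence Maximization

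Yang *et al.* [15] introduced active friending. Tong *et al.* [16] studied its minimization version under the threshold model, using the unique backward path from the target and a union bound over all sets. We use the same path. The problem, lower bounds and algorithms below come from [1]. We know of no other proof or correction of its two theorems.

## III. System Model and Definitions

### A. Targeted Activation Probability Maximization Problem

Let $G=(V,E)$ be a directed graph on $n$ nodes, with weights $w_{uv}\ge0$ such that $\sum_u w_{uv}\le1$ for every $v$. We are given a start node $s$ and a target $t\notin N(s)$. Put $U=V\setminus(N(s)\cup\{t\})$. Given a budget $k\le|U|$, TAPM asks for a set $I\subseteq U$ of at most $k$ nodes that maximizes the probability of activating $t$.

### B. Diffusion Models

The nodes of $N(s)$ are active at the start. Only nodes of $I\cup\{t\}$ can become active later.

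*1) Targeted Linear Threshold Model:* Nodes have independent thresholds, uniform in $[0,1]$. A node becomes active when the total weight from its active in-neighbors reaches its threshold. We write $f(I)$ for the probability that $t$ is activated.

*2) Targeted Independent Cascade Model:* Each newly active node $u$ makes one independent attempt on each out-neighbor $v$, with success probability $w_{uv}$. We write $h(I)$ for the probability that $t$ is activated.

### C. Property

*Definition 1:* A *realization* is a random subgraph $g$ of $G$. Under the TLT model, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w_{uv}$. Under the TIC model, each edge $(u,v)$ is kept independently with probability $w_{uv}$. For $I\subseteq U$, let $C(I)$ be the event that $g$ has a path from $N(s)$ to $t$ whose intermediate nodes all lie in $I$.

*Lemma 1 ([2]):* In either model, $t$ is activated with probability $\Pr[C(I)]$.

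*Proof:* Under the TIC model, decide all attempts in advance. Under the TLT model, let $S'\subseteq S$ be the active sets after the last two rounds, with $S'=\emptyset$ and $S=N(s)$ initially. Given the history, the inactive nodes $v\in I\cup\{t\}$ become active in the next round independently, with probabilities
$$\frac{\sum_{u\in S\setminus S'}w_{uv}}{1-\sum_{u\in S'}w_{uv}}.$$
This holds both when thresholds decide and when activation travels along the edges of $g$. Thus the two processes have the same law. ■

## IV. The Approximation Scheme

Among the paths from $N(s)$ to $t$ with intermediate nodes in $U$, take one with the largest product of weights. Let $p$ be this product and $A$ its set of intermediate nodes. As the algorithms of [1] require, we assume $p>0$ and $|A|\le k$. Note that $\Pr[C(A)]\ge p$.

Call $I$ *feasible* if $A\subseteq I\subseteq U$ and $|I|=k$. For $A\subseteq I\subseteq U$, define
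$$D(I)=C(A)\cup\bigcup_{v\in I}C(A\cup\{v\}),\qquad\text{so that}\qquad C(A)\subseteq D(I)\subseteq C(I).\tag{1}$$
The lower bounds $\hat f^A(I)$ and $\hat h^A(I)$ of [1] are $\Pr[D(I)]$ under the two models. They are monotone, so they have feasible maximizers $I^A_{LT}$ and $I^A_{IC}$ within the budget. Let $I^*_{LT}$ and $I^*_{IC}$ be optimal for TAPM itself.

Algorithm 1 restates Algorithms 4 and 5 of [1] under both readings. Ties are broken arbitrarily.

> **Algorithm 1: Sandwich Approximation**
>
> 1. In *exact mode*, let $\mu=\Pr$. In *sampling mode*, draw independent realizations until more than $\Upsilon$ of them lie in $C(A)$, and let $\mu(X)$ be the number of draws in the event $X$.
> 2. Set $I_l\leftarrow A$. While $|I_l|<k$, add a node $v\in U\setminus I_l$ that maximizes $\mu(D(I_l\cup\{v\}))$.
> 3. Build $I_o$ in the same way, with $C$ in place of $D$.
> 4. Under the TIC model only, let $I_u$ be the output of an independent run under the TLT model, with the same mode and threshold.
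> 5. Return a candidate $I^\circ$ among $I_l$, $I_o$ and (if defined) $I_u$ that maximizes $\mu(C(\cdot))$.

Fix $\varepsilon,\delta\in(0,1)$. The published threshold is $\Upsilon_0=1+4(4-e)(1+\varepsilon)\varepsilon^{-2}\ln(2/\delta)$. We require instead
$$\Upsilon\ \ge\ \frac4{\varepsilon^2}\ln\frac{3\binom nk}{\delta}.\tag{2}$$

The first step of the proof is deterministic.

*Lemma 2:* In either mode, every feasible $J$ satisfies $\mu(C(I^\circ))\ge\alpha\,\mu(D(J))$, where $\alpha=1$ under the TLT model and $\alpha=1-1/e$ under the TIC model.

*Proof:* By step 5 and (1), $\mu(C(I^\circ))\ge\mu(C(I_l))\ge\mu(D(I_l))$. It remains to compare $I_l$ with $J$. Let $r=k-|A|$. If $r=0$, then $I_l=J$, so assume $r\ge1$.

Under the TLT model, each node keeps at most one incoming edge. Hence $g$ has at most one path from $N(s)$ to $t$ through $U$, found by walking backwards from $t$. The events $C(A\cup\{v\})\setminus C(A)$ are therefore disjoint, since $v$ must be the only intermediate node of that path outside $A$. Step 2 picks $r$ of them with the largest measures, which is optimal.

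Under the TIC model, let $I$ be the current set in step 2. The event $D(J)\setminus D(I)$ is covered by the $r$ events $C(A\cup\{v\})$ with $v\in J\setminus A$. So the next node gains at least $1/r$ of the gap $\mu(D(J))-\mu(D(I))$. After $r$ steps, the gap is at most $(1-1/r)^r\mu(D(J))\le\mu(D(J))/e$. ■

The second step turns an inequality between counts into one between probabilities.

*Lemma 3:* Fix $\alpha\in(0,1]$ and an event $Y\supseteq C(A)$. In sampling mode under (2), with probability at least $1-\delta/3$, every feasible $I$ satisfies
$$\mu(C(I))\ge\alpha\,\mu(Y)\quad\Longrightarrow\quad\Pr[C(I)]\ge(\alpha-\varepsilon)\Pr[Y].$$

*Proof:* Put $\beta=\alpha-\varepsilon$ and $x=\varepsilon/2$. Fix a feasible $I$ for which $X=C(I)$ has $\Pr[X]<\beta\Pr[Y]$. In particular, $\beta>0$. Give each draw the positive factor
$$Z=(1+x\mathbf 1_X)(1-\beta x\mathbf 1_Y)\le1+x(\mathbf 1_X-\beta\mathbf 1_Y),$$
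which has mean at most $1$. Let $W$ be the product of the factors of all draws. Whether a draw is made depends only on the earlier draws, so by induction the product truncated after $j$ draws has mean at most $1$. Sampling stops almost surely, and Fatou's lemma gives $\mathbb E[W]\le1$.

Let $\psi(y)=\alpha\ln(1+y)+\ln(1-\beta y)$. Then $\psi(0)=0$ and $\psi'(0)=\varepsilon$. On $[0,x]$ we have $\beta\le1-\varepsilon\le1-\beta y$, so
$$\psi''(y)=-\frac{\alpha}{(1+y)^2}-\frac{\beta^2}{(1-\beta y)^2}\ge-2.$$
Hence $\psi(x)\ge\varepsilon x-x^2=\varepsilon^2/4$.

The stopping rule ensures $\mu(Y)\ge\mu(C(A))>\Upsilon$. So if $\mu(X)\ge\alpha\mu(Y)$, then
$$\ln W=\mu(X)\ln(1+x)+\mu(Y)\ln(1-\beta x)\ge\mu(Y)\psi(x)\ge\Upsilon\varepsilon^2/4.$$
By Markov's inequality and (2), this has probability at most $\delta/(3\binom nk)$. There are at most $\binom nk$ feasible sets, and the lemma follows. ■

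In exact mode, the implication in Lemma 3 holds trivially with $\varepsilon=0$.

### A. Targeted Linear Threshold

*Theorem 1:* Under the TLT model, in sampling mode under (2), with probability at least $1-\delta/3$,
$$f(I^\circ)\ge(1-\varepsilon)\,\hat f^A(I^A_{LT}).$$
In exact mode, this always holds with $\varepsilon=0$. In particular, $I^\circ$ attains the ratio $\frac{\hat f^A(I^A_{LT})}{f(I^*_{LT})}(1-1/e-\varepsilon)$ of [1, Theorem 4].

*Proof:* Apply Lemma 3 with $\alpha=1$ and $Y=D(I^A_{LT})$. By Lemma 2, the set $I^\circ$ satisfies its premise. ■

### B. Targeted Independent Cascade

*Theorem 2:* Under the TIC model, in sampling mode under (2), with probability at least $1-\delta$,
$$h(I^\circ)\ge\max\Big\{(1-1/e-\varepsilon)\,\hat h^A(I^A_{IC}),\ \ (1-\varepsilon)^2\,\frac{h(I_u)}{f(I_u)}\,\hat f^A(I^A_{LT})\Big\}.$$
In exact mode, this always holds with $\varepsilon=0$. In particular, $I^\circ$ attains the ratio of [1, Theorem 5], namely
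$$\max\Big\{\frac{\hat h^A(I^A_{IC})}{h(I^*_{IC})},\ \frac{h(I_u)}{h(I^*_{IC})}\cdot\frac{\hat f^A(I^A_{LT})}{f(I_u)}\Big\}(1-1/e-\varepsilon).$$

*Proof:* Each of the following fails with probability at most $\delta/3$.

1) $h(I^\circ)\ge(1-1/e-\varepsilon)\hat h^A(I^A_{IC})$. Use Lemmas 2 and 3 with $\alpha=1-1/e$ and $Y=D(I^A_{IC})$.
2) $h(I^\circ)\ge(1-\varepsilon)h(I_u)$. Condition on the independent run that produces $I_u$, and use Lemma 3 with $\alpha=1$ and $Y=C(I_u)$. Step 5 supplies the premise.
3) $f(I_u)\ge(1-\varepsilon)\hat f^A(I^A_{LT})$. This is Theorem 1.

The first inequality is the first bound, and the other two together give the second. Finally, $(1-\varepsilon)^2\ge1-\varepsilon-1/4\ge1-1/e-\varepsilon$, which gives the ratio. ■

## V. Performance Analysis

### A. The Impact of $\Upsilon$

We now show that the threshold had to be changed. This section is not needed for Theorems 1 and 2.

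*Theorem 3:* Let $c\in(0,1)$, and let $K\ge2$ and $M\ge1$ be integers. There is an instance with $k=K^2M+1$ that has the following properties in both models.

1) The lower bound and the objective have the same optimal value.
2) For every threshold $0\le\Upsilon<M$ and every tie-breaking rule, sampling mode returns a $c$-approximate solution with probability at most $9/(cK)$.

*Proof:* Put $r=K^2M$, and let $0<p<1/(K+1)$ be small. The node $s$ has one out-neighbor $s'$, with $w_{ss'}=1$. Each node $v\in U$ has an edge from $s'$ of weight $1$ and an edge to $t$ of weight $w_v$. The set $U$ consists of:

- one node $a$ of weight $p$;
- $r$ *good* nodes of weight $p/(KM)$ each, with total weight $Kp$;
- $\lceil r/p\rceil$ *decoys* that share the weight $1-(K+1)p$ equally, so each weighs at most $p/r$.

Thus $A=\{a\}$. Call $v$ *live* in a realization if the edge $(v,t)$ is kept. Then $C(I)$ is the event that $I$ contains a live node, so $D(I)=C(I)$ whenever $a\in I$. The objective is $\sum_{v\in I}w_v$ under the TLT model and $1-\prod_{v\in I}(1-w_v)$ under the TIC model. In both, the $k$ heaviest nodes are optimal and include $a$. This proves the first property. The optimal value is at least $1-e^{-Kp}\ge Kp/2$.

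Call a node *seen* if it is live in some draw. A run makes at most $M/p$ draws in expectation. By Wald's identity, a given good node is seen in that run with probability at most $1/K$. There are at most two runs, so the total weight $Q$ of the seen good nodes has $\mathbb E[Q]\le2p$.

Next, consider the first $L=\lceil p^{-1/3}\rceil$ realizations of a run, continuing the sequence if necessary. The probability that $a$ is live in one of them is at most $Lp$. The probability that some node is live in two of them is at most $L^2\sum_v w_v^2\le L^2p$. Each realization independently has a live node with probability at least $1-1/e$.

Hence, with probability $1-o(1)$ as $p\to0$, each run contains $r$ draws that all have a live node, such that $a$ is live in none of them and no node is live in two. In that case, one of these draws is still uncovered before each of the $r$ greedy choices. So every choice in steps 2 and 3 has positive gain and selects a seen node.

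On this event, the output consists of $a$, at most $r$ decoys, and seen good nodes. Its value is at most $2p+Q$, a random variable with mean at most $4p$. By Markov's inequality, the value reaches $cKp/2$ with probability at most $8/(cK)+o(1)$. Taking $p$ small enough proves the second property. ■

Given $\varepsilon<1-1/e$, take $c=1-1/e-\varepsilon$, $M>\Upsilon_0$ and $K>9/(c(1-\delta))$. By the first property, both published ratios are at least $c$ on this instance. By the second, they are attained with probability less than $1-\delta$. Thus Theorems 4 and 5 of [1] are false in sampling mode with threshold $\Upsilon_0$.

Moreover, $K$ depends only on $\varepsilon$ and $\delta$, while $M$ may be arbitrarily large. A valid threshold on these instances must therefore be at least $(k-1)/K^2$.

### B. Running Time

A run makes at most $(\Upsilon+1)/p$ draws in expectation. Replacing $\Upsilon_0$ by the least value allowed by (2) multiplies this bound by $O(1+k\log n/\log(2/\delta))$. We therefore do not claim the running times that [1] states for $\Upsilon_0$. By Theorem 3, the factor $k$ cannot be removed for this algorithm.

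Under the TLT model, the dependence on $\varepsilon$ can be dropped. Theorem 1 with $1/e$ in place of $\varepsilon$ shows that $\Upsilon\ge30\ln(3\binom nk/\delta)$ already gives the factor $1-1/e$. In particular, [1, Theorem 4] does hold with the published threshold whenever $\Upsilon_0$ is at least this large.

## VI. Conclusion and Future Work

We derived both sandwich guarantees for TAPM from one counting inequality and one comparison between counts and probabilities. When the budget covers a most probable path, the guarantees hold with exact values, and with samples under the threshold (2). They fail in general under the published threshold.

For fixed $\varepsilon$ and $\delta$, our upper and lower bounds on the threshold differ by a factor $O(\log n)$. Closing this gap is left open. It would also be interesting to know whether a different estimator can achieve the published running times.
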